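# Minimax uniform error for variable screening under multicollinearity: Gaussian designs with finitely many spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening procedure ranks $p$ predictors by their estimated coefficients, so its reliability depends on the largest error over all coordinates. For Gaussian predictors with a spiked covariance matrix, Zhao et al. (2020) stated a uniform error bound for preconditioned profiled independence screening (PPIS), assuming an eigenvalue gap and a fixed model size. We show that their bound can fail, and we determine the best possible one. Consider $n$ observations, at most $k$ relevant predictors, and $r$ spikes of arbitrary strengths, with $rk\log p\le c_0n$ for a small constant $c_0$. The regression errors are Gaussian, and their variance and the non-spiked eigenvalue are known. An index $\nu\in[0,1]$ measures how poorly the factor part of a predictor is explained by $k$ other predictors. For bounded $r$ and $k\le p^{1/2-\epsilon_0}$, the minimax uniform error is of order
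$$\sqrt{\frac{\log p}{n}}+\min\Big\{\frac{k\log p}{n},\ \sqrt{\nu}\Big(\frac{k\log p}{n}\Big)^{3/4}\Big\}.$$
It is attained, without knowledge of $\nu$, by profiling on predictors found by exhaustive search. A polynomial-time estimator attains the same expression with exponent $1/2$ in place of $3/4$. A lower bound for low-degree polynomials gives evidence that this loss is unavoidable when $k\gg\sqrt n$.

**KEYWORDS:** high dimensionality, minimax rate, multicollinearity, profiling, screening, spiked population model

## 1 | INTRODUCTION

When a linear model has far more predictors than observations, the first task is usually to find the few that matter. Penalized methods such as the lasso (Tibshirani, 1996) do this while fitting the model. Screening methods score each predictor and keep the highest scores. Sure independence screening uses marginal correlations (Fan & Lv, 2008), and the method of Wang and Leng (2016) uses the minimum-norm least squares solution. If the scores estimate the regression coefficients, a uniform error bound tells us which predictors are certain to rank above all irrelevant ones.

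Multicollinearity makes such bounds difficult, because a latent factor passes the effect of one predictor on to others. Wang (2012), Kneip and Sarda (2011) and Fan, Ke and Wang (2020) remove factors that are strong enough to be estimated by principal components. Zhao et al. (2020) proposed PPIS to deal with weaker factors as well. Their model has a fixed number of large spikes, of order between $n^s$ and $n$, and a fixed number of small spikes, of order at most $n^t$ with $t<s$. For a fixed model size, their main result (Theorem 2) states that
$$\max_j|\hat\beta^{\rm PPIS}_j-\beta_j|=O_p\big(n^{-(s-t)/2}\vee\sqrt{\log p/n}\big).\tag{1}$$
Tanaka and Matsui (2023) studied a truncated version of PPIS numerically.

The sharpest related bounds come from work on debiasing. Write
$$\delta=\sqrt{\log p/n},\qquad \eta=\sqrt{k\log p/n}.$$
For an unknown, well-conditioned covariance matrix $\Sigma$, the debiased lasso has uniform error of order $\delta+\eta^2$ (Javanmard & Montanari, 2014; Zhang & Zhang, 2014). The term $\eta^2$ is unavoidable over that class (Cai & Guo, 2017). It can be reduced when the rows of $\Sigma^{-1}$ are sparse or have small $\ell_1$ norm (Bellec & Zhang, 2022; Javanmard & Montanari, 2018), and it disappears for independent predictors (see also Chen et al., 2026). A spiked covariance matrix need not be well conditioned, and the rows of its inverse are usually dense.

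Two recent papers treat spiked designs directly. Kelner et al. (2024) allow latent factors of any strength, but bound the prediction error. Xie and Huang (2026) study linear functionals under a well-conditioned, sparse signed-spiked covariance matrix. They find evidence of a computational barrier for functionals involving many coordinates. For one coordinate, their rate is $n^{-1/2}+\eta^2$ up to logarithms, and there is no such barrier.

This article determines the minimax uniform error for Gaussian spiked designs. We assume $rk\log p\le c_0n$ and known noise levels. We assume nothing about the sizes of the spikes, the gaps between them or the sparsity of their eigenvectors. With the index $\nu$ defined in Section 2.1, the results are as follows.

- For bounded $r$ and $k\le p^{1/2-\epsilon_0}$, the minimax rate is $\delta+\min\{\eta^2,\sqrt\nu\,\eta^{3/2}\}$, with no logarithmic gap. The estimator that attains it uses exhaustive search. For growing $r$, our upper and lower bounds differ by a factor of order at most $r^{1/4}$.
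- A polynomial-time estimator attains $\delta+\min\{\eta^2,\sqrt\nu\,\eta\}$. For $\nu\ge1/k$ and $k\le p^{1/2-\epsilon_0}$, the second term is matched by a lower bound for polynomial tests of degree up to $k^2\log p/n$.

Both rates improve on $\delta+\eta^2$ when $k\gg\sqrt{n/\log p}$ and $\nu$ is small. Under the conditions of Zhao et al. (2020), both reduce to $\delta$, so the first term of (1) is removed. The estimator has to change, because (1) is not valid for PPIS under those conditions.

Section 2 describes the model, the estimators and the theorems. Section 3 works out three examples, and Section 4 concludes. All proofs are in the Supporting Information at the end of the article.

## 2 | THE METHODOLOGY AND THEORY

### 2.1 | Linear regression under a spiked population model

We observe $y=X\beta+\varepsilon\in\mathbb R^n$, where $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. The rows of $X$ are independent copies of
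$$x=\sigma_0(Bf+z),\qquad f\sim N(0,I_r),\quad z\sim N(0,I_p),\tag{2}$$
with $f$ and $z$ independent. The matrix $B\in\mathbb R^{p\times r}$ is unknown and has rows $b_j^\top$. Thus $\Sigma=\sigma_0^2(I_p+BB^\top)$. The model of Zhao et al. (2020), with $d$ large and $m$ small spikes, is a special case with $r=d+m$.

For an index set $K$, we write $X_K$ for the corresponding columns of $X$ and $B_K$ for the corresponding rows of $B$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $e_j$ is the $j$th coordinate vector.

**Definition 1.** The *isolation index* of predictor $j$ is
$$\nu_j=\min_{T:\ j\notin T,\ |T|\le k}\Big\{1-\frac{\sigma_0^2}{\operatorname{var}(x_j\mid x_T)}\Big\}\in[0,1).\tag{3}$$
The class $\Theta(k,r,\nu)$ consists of all $(\beta,B)$ with $\|\beta\|_0\le k$, $B\in\mathbb R^{p\times r}$ and $\max_j\nu_j\le\nu$.

After $x_j$ is regressed on the best $k$ other predictors, $\nu_j$ is the share of the residual variance that is still due to the factors. It is small if $x_j$ has small loadings. It is also small if many other predictors load comparably on the same factors. The value $\nu=1$ imposes no restriction.

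### 2.2 | Why profiling by singular vectors is not enough

Let $\mu_1\ge\dots\ge\mu_n$ be the singular values of $X$, and let $u_1,\dots,u_n$ be its left singular vectors. The PPIS score is
$$\hat\beta_j^{\rm PPIS}=\frac{X_j^\top\Pi y}{X_j^\top\Pi X_j},\qquad \Pi=\sum_{i>d}\mu_i^{-2}u_iu_i^\top .$$
Zhao et al. (2020) take $\log p\asymp n^h$ and spikes of order at most $n$. In that regime all singular values are close to $\sqrt p$, and the preconditioner has almost no effect.

**Proposition 1.** *Let $p=\lceil e^{\sqrt n}\rceil$, $\sigma=\sigma_0=1$, $\beta=e_1$ and*
$$\Sigma=I_p+n\,e_pe_p^\top+\sum_{i=1}^{24}(e_{2i-1}+e_{2i})(e_{2i-1}+e_{2i})^\top .$$
*Conditions 1–4 of Zhao et al. (2020) hold with $d=1$, $m=24$, $s=1$ and $t=0$. Although $\beta_2=0$, we have $\liminf_n\Pr(\hat\beta_2^{\rm PPIS}\ge0.4)\ge1/2$.*

Hence (1) needs an additional assumption on the eigenvectors. The estimators below need none.

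### 2.3 | Anchor-profiled screening

Split the sample into $(X^{(1)},y^{(1)})$ and $(X^{(2)},y^{(2)})$, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $A_1,A_2,A_3$ be absolute constants.

**Step 1 (pilot).** Compute a lasso estimator
$$\bar\beta\in\arg\min_b\Big\{\frac{\|y^{(1)}-X^{(1)}b\|^2}{2n_1}+A_1\sigma\sigma_0\delta\|b\|_1\Big\}.\tag{4}$$
The columns are not standardized. Let $\tilde\beta$ keep the $k$ entries of $\bar\beta$ that are largest in absolute value, and set the others to zero.

**Step 2 (intervals).** Let $w_j$ minimize $\|w\|$ subject to $\|X^{(2)\top}w-e_j\|_\infty\le A_2\delta$, with $w_j=0$ if this is infeasible. Put
$$\check\beta_j=\tilde\beta_j+w_j^\top(y^{(2)}-X^{(2)}\tilde\beta).$$
Let $\mathcal I_j$ be the closed interval with centre $\check\beta_j$ and radius $A_3(\sigma/\sigma_0)(\delta+\eta^2)$. The *clipped lasso* $\hat\beta_j^{\rm L}$ is the point of $\mathcal I_j$ nearest to $\bar\beta_j$. It requires only convex quadratic programs.

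**Step 3 (anchors).** Let $Q_K$ be the projection onto the orthogonal complement of the columns of $X_K^{(1)}$. Let $V_K$ be the set of unit vectors in $\mathbb R^p$ with at most $2k$ nonzero entries, all outside $K$. With $N=\lceil\sqrt r\,k/\eta\rceil$, choose
$$\hat K\in\arg\min_{|K|=N}\ \max_{v\in V_K}\|Q_KX^{(1)}v\|^2.\tag{5}$$
We call the predictors in $\hat K$ *anchors*. Profiling them out leaves the smallest possible sparse principal component.

**Step 4 (profiling).** Regress $y^{(2)}-X^{(2)}\tilde\beta$ on $X^{(2)}_{\hat K\cup\{j\}}$ by least squares, and let $\hat h_j$ be the coefficient of predictor $j$. The *anchor-profiled estimator* $\hat\beta_j^{\rm A}$ is the point of $\mathcal I_j$ nearest to $\tilde\beta_j+\hat h_j$.

Step 2 adapts the program of Javanmard and Montanari (2014). Correcting a pilot estimator on fresh data is also used by Ndaoud and Tsybakov (2020). The inner maximum in (5) is the sparse eigenvalue statistic of Berthet and Rigollet (2013), and the outer minimum is a form of column subset selection (see Sood & Hastie, 2023).

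**Theorem 1.** *There are absolute constants $A_1,A_2,A_3,c_0,C$ with the following property. Under Conditions 1 and 2 of Section 2.4, with probability at least $1-C/p$, simultaneously for all $j$,*
$$|\hat\beta_j^{\rm A}-\beta_j|\le C\frac{\sigma}{\sigma_0}\Big[\delta+\min\big\{\eta^2,\ r^{1/4}\sqrt{\nu_j}\,\eta^{3/2}\big\}\Big],\tag{6}$$
$$|\hat\beta_j^{\rm L}-\beta_j|\le C\frac{\sigma}{\sigma_0}\Big[\delta+\min\big\{\eta^2,\ \sqrt{\nu_j}\,\eta\big\}\Big].\tag{7}$$

For bounded $r$, the term $\sqrt{\nu_j}\,\eta^{3/2}$ is a product of three quantities. The remaining loading of predictor $j$ is of order at most $\sqrt{\nu_j}$. A sparse factor that escapes Step 3 has size at most of order $\sqrt\eta$. The pilot error is of order $\eta$.

To screen, we rank the predictors by $|\hat\beta_j^{\rm A}|$. Let $R$ be the largest right-hand side in (6). On the event of Theorem 1, every predictor with $|\beta_j|>2R$ ranks above every irrelevant predictor, whatever the sizes of the other coefficients. If all nonzero coefficients exceed $2R$ in absolute value, the solution path contains the true model. The same holds for $\hat\beta^{\rm L}$ with (7).

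### 2.4 | Conditions and assumptions

**Condition 1:** The model of Section 2.1 holds with $\|\beta\|_0\le k$. The scales $\sigma,\sigma_0>0$ and the upper bounds $k,r\ge1$ are known.

**Condition 2:** $p>n$ and $rk\log p\le c_0n$.

**Condition 3** (for the lower bounds only)**:** $k\le p^{1/2-\epsilon_0}$ for a fixed $\epsilon_0\in(0,1/2)$.

Neither estimator uses $\nu_j$ or a change point in the spectrum. The conditions of Zhao et al. (2020) imply Conditions 2 and 3 for large $n$. They also give $\eta^2=O(\delta)$, so both estimators have uniform error $O_p(\sqrt{\log p/n})$. This is polynomially smaller than (1) when $s-t<1-h$. For fixed $k$ and $r$, this rate also follows from Euclidean error bounds for the lasso, such as those of Kelner et al. (2024). The main content of Theorem 1 is for growing $k$.

### 2.5 | Statistical and computational limits

**Theorem 2.** *Under Conditions 1–3, there are $c>0$ and $p_0$, depending only on $\epsilon_0$, such that for all $p\ge p_0$ and $\nu\in[0,1]$,*
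$$\inf_{\hat\beta}\ \sup_{\Theta(k,r,\nu)}\Pr\Big(\|\hat\beta-\beta\|_\infty\ge c\frac{\sigma}{\sigma_0}\big[\delta+\min\{\eta^2,\sqrt\nu\,\eta^{3/2}\}\big]\Big)\ge\frac13 .$$

For bounded $r$, Theorems 1 and 2 show that $\hat\beta^{\rm A}$ is minimax rate optimal for all $\nu$ at once. In particular, the rate $\sqrt{\log p/n}$ is attainable if and only if
$$k\lesssim\max\Big\{\Big(\frac{n}{\log p}\Big)^{1/2},\ \Big(\frac{n}{\nu^2\log p}\Big)^{1/3}\Big\}.$$
If $\nu\ge\eta$ or $\nu\le1/k$, the polynomial-time estimator $\hat\beta^{\rm L}$ is itself rate optimal, for every $r$ allowed by Condition 2. The next result addresses the range in between.

**Theorem 3.** *Assume Conditions 1–3, $p\to\infty$ and $\nu\ge1/k$. Let $D$ be an integer with $1\le D\le k^2\log p/n$. There are two laws $P_+$ and $P_0$ for $(X,y)$ with the following properties.*

*(a) $P_+$ is a mixture of models in $\Theta(k,r,\nu)$ that share a value $\beta_1=\phi\ge c(\sigma/\sigma_0)\min\{\eta^2,\sqrt\nu\,\eta\}$, where $c>0$ depends only on $\epsilon_0$.*

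*(b) $P_0$ is a centred Gaussian law under which $y$ is independent of $X$.*

*(c) Uniformly over polynomials $q$ of degree at most $2D$ in $(X,y)$,*
$$|E_+q-E_0q|\le o(1)\sqrt{\operatorname{var}_0(q)}.$$

Suppose that an estimator has error below $\phi$ with probability tending to one, uniformly over the class. Then the event $\{\hat\beta_1(X,y)>0>\hat\beta_1(X,-y)\}$ has probability tending to one under $P_+$. By symmetry, it has probability at most $1/2$ under $P_0$. So the estimator distinguishes two laws that low-degree polynomials cannot separate.

Degree of order $\log p$ is a common proxy for polynomial time (Kunisky et al., 2019). Theorem 3 is therefore evidence that (7) is the best polynomial-time rate when $k\gg\sqrt n$. It does not prove this for all algorithms.

## 3 | ILLUSTRATIVE EXAMPLES

Errors in this section are given in units of $\sigma/\sigma_0$, and Conditions 1 and 2 are assumed.

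**Example 1 (equal correlations).** Let $\Sigma=(1-\varphi)I_p+\varphi\mathbf 1\mathbf 1^\top$ with $0\le\varphi<1$. Then $r=1$, $\sigma_0^2=1-\varphi$, and every loading equals $b=\{\varphi/(1-\varphi)\}^{1/2}$. We get
$$\nu_j=\frac{b^2}{1+(k+1)b^2}\le\frac1k.$$
Both estimators have error $O(\delta)$ for all $k\le c_0n/\log p$, uniformly in $\varphi$.

**Example 2 (shared factors with any spectrum).** Let $B=H\Lambda$, where $\Lambda$ is any $r\times r$ matrix. Suppose that each row of $H$ has squared norm at most $\mu r$, and that some set $T$ of $k$ rows satisfies $H_T^\top H_T\succeq(k/2)I_r$. We have
$$\Lambda\{I_r+(k/2)\Lambda^\top\Lambda\}^{-1}\Lambda^\top\preceq(2/k)I_r,$$
so (S2) below gives $\nu_j\le2\mu r/k$. For bounded $\mu r$, both estimators have error $O(\delta)$, however slowly the spikes decay.

**Example 3 (an intermediate class).** Put $L=n/\log p$. Take $r=1$, $k\asymp L^{3/4}$ and $\nu=L^{-1/2}$, and assume Condition 3. The class contains the loading vector $(\sqrt\nu,p^{-1/2},\dots,p^{-1/2})^\top$. For this vector, $\Sigma^{-1}e_1$ is dense and has $\ell_1$ norm of order $\sqrt{\nu p}$. The refinements based on $\Sigma^{-1}$ therefore give no improvement over the class. Table 1 compares the rates.

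**TABLE 1** Uniform error in Example 3

| Result | Rate |
|---|---|
| Earlier debiasing bound (well-conditioned $\Sigma$) | $L^{-1/4}$ |
| Clipped lasso, matched by Theorem 3 | $L^{-3/8}$ |
| Anchor-profiled estimator, matched by Theorem 2 | $L^{-7/16}$ |
| Independent predictors, for reference | $L^{-1/2}$ |

## 4 | CONCLUSION

For Gaussian designs with a bounded number of spikes, and under Conditions 1–3, we have found the minimax uniform error up to constants. Factors that are well represented by other predictors cost nothing in rate, however strong they are. The loss comes from factors that load noticeably on one predictor and too weakly on the others to be detected.

Three questions remain open. We do not know whether the factor $r^{1/4}$ in (6) is needed when $r$ grows. We have only low-degree evidence that the exhaustive search in (5) cannot be avoided. We have also not treated adaptation to $k$, $r$, $\sigma$ and $\sigma_0$.

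## SUPPORTING INFORMATION

### S.1 | Conventions and standard facts

By rescaling, take $\sigma=\sigma_0=1$. The constant $C$ is absolute and may change from line to line, and $c_0$ is chosen last. "With high probability" (w.h.p.) means with probability at least $1-Cp^{-2}$. By Condition 2, this covers failure probabilities of the form $Ce^{-cn}$. We use the usual Gaussian, chi-square and Bernstein tail bounds without comment.

In S.1–S.4, $(X,y)$ is the first half of the sample, and primes mark the second half. Write $X=Z+FB^\top$, where $Z$ and $F$ are independent standard Gaussian matrices. Put
$$G_K=[Z_K,F],\qquad M_K=I_r+B_K^\top B_K.$$
Let $P$ be the projection onto the column space of $F$, and let $Q=I-P$. Then $QX=QZ$.

Gaussian conditioning gives
$$f\mid x_K\sim N(M_K^{-1}B_K^\top x_K,\ M_K^{-1}).\tag{S1}$$
Hence $\operatorname{var}(x_j\mid x_T)=1+b_j^\top M_T^{-1}b_j$ for $j\notin T$. Let $T_j$ attain the minimum in (3). By the Sherman–Morrison formula,
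$$\nu_j=\min_{j\notin T,\,|T|\le k}b_j^\top M_{T\cup\{j\}}^{-1}b_j,\qquad b_j^\top M_{T_j}^{-1}b_j=\frac{\nu_j}{1-\nu_j},\tag{S2}$$
and $T_j$ attains this minimum too. The ridge regression identity states that, for $a\in\mathbb R^r$,
$$\min_\gamma\{\|\gamma\|^2+\|a-B_K^\top\gamma\|^2\}=a^\top M_K^{-1}a.\tag{S3}$$

We use two published results.

First, for $m\ge l$, the singular values of an $m\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Fix $l\ge1$ with $l\log p+r\le n_1$. A union bound shows that w.h.p., for all $|T|\le l$,
$$\Big\|\frac{Z_T^\top Z_T}{n_1}-I\Big\|\le C\sqrt{\frac{l\log p}{n}},\qquad \Big\|\frac{G_T^\top G_T}{n_1}-I\Big\|\le C\sqrt{\frac{l\log p+r}{n}}.\tag{S4}$$

Second, with probability at least $1-Ce^{-cm}$, an $m\times p$ standard Gaussian matrix $W$ satisfies
$$\|Wv\|/\sqrt m\ge\|v\|/4-9\sqrt{\log p/m}\,\|v\|_1\quad\text{for all }v$$
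(Raskutti et al., 2010, Theorem 1). Apply this to $QZ$ given $F$, with $m=n_1-r$. Since $\|Xv\|\ge\|QZv\|$, w.h.p.
$$\|v\|\le C\big(\|Xv\|/\sqrt n+\delta\|v\|_1\big)\quad\text{for all }v\in\mathbb R^p.\tag{S5}$$

### S.2 | The lasso and the intervals

The first lemma treats the factor space separately, as in the covariance-splitting argument used by Kelner et al. (2024).

**Lemma 1.** *Let $X_*$ be $X$, or $X$ with one column deleted, and let $Z_*$ be the matching part of $Z$. Let $g\sim N(0,\tau^2I)$ with $\tau^2\le2$ be independent of $(Z_*,F)$. Let $\|\beta^*\|_0\le2k$, and let $a_0$ be any random vector. Let $\beta^*+v$ solve (4) with design $X_*$ and response $X_*\beta^*+g+a_0$. Then w.h.p., if $\|a_0\|\le\eta\sqrt n$,*
$$\|v\|+\|X_*v\|/\sqrt n\le C(\eta+\sqrt{r/n}).$$

*Proof.* For $A_1$ large enough, w.h.p.
$$\|Z_*^\top Qg\|_\infty\le n_1A_1\delta/2,\qquad \|Pg\|^2\le C(r+\log p).$$
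Hence $\zeta=\|Pg+a_0\|^2/n_1\le C(\eta^2+r/n)$. Comparing the objective at $\beta^*+v$ and at $\beta^*$ gives
$$\frac{\|X_*v\|^2}{2n_1}\le\frac{(g+a_0)^\top X_*v}{n_1}+A_1\delta\big(2\sqrt{2k}\,\|v\|-\|v\|_1\big).$$
Moreover,
$$(g+a_0)^\top X_*v=g^\top QZ_*v+(Pg+a_0)^\top X_*v\le\tfrac12n_1A_1\delta\|v\|_1+n_1\zeta+\tfrac14\|X_*v\|^2.$$
Therefore
$$\frac{\|X_*v\|^2}{4n_1}+\frac{A_1\delta}{2}\|v\|_1\le\Delta:=\zeta+3A_1\eta\|v\|.$$
By (S5), $\|v\|\le C(\sqrt\Delta+\Delta)$, so $\Delta\le\zeta+C\eta(\sqrt\Delta+\Delta)$. Since $\eta^2\le c_0$ is small, $\Delta\le C(\zeta+\eta^2)\le C$. Both bounds follow. ∎

Put $h=\beta-\tilde\beta$. Since $\tilde\beta$ is a nearest $k$-sparse vector to $\bar\beta$, we have $\|h\|\le2\|\bar\beta-\beta\|$. Lemma 1 gives, w.h.p.,
$$\|h\|_0\le2k,\qquad \|h\|+\|\bar\beta-\beta\|\le C(\eta+\sqrt{r/n}).\tag{S6}$$

**Lemma 2.** *W.h.p., $\beta_j\in\mathcal I_j$ for all $j$.*

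*Proof.* Let $w=Q'Z_j'/(n_2-r)$. Then $X'^\top w=Z'^\top Q'Z_j'/(n_2-r)$. Given $F'$, each entry is an average of $n_2-r$ independent products of standard normal variables. By Bernstein's inequality and a union bound, for $A_2$ large enough, w.h.p. these vectors are feasible for all $j$ and satisfy $\|w\|^2\le C/n$. Thus $\|w_j\|^2\le C/n$. Now
$$\check\beta_j-\beta_j=w_j^\top\varepsilon'+(X'^\top w_j-e_j)^\top h.$$
Since $w_j$ depends only on $X'$, w.h.p. the first term is at most $C\delta$ in absolute value for all $j$. By (S6) and $kr\le n$, the second is at most
$$A_2\delta\sqrt{2k}\,\|h\|\le C\big(\eta^2+\delta\sqrt{kr/n}\big)\le C(\eta^2+\delta)$$
in absolute value. Take $A_3$ large enough. ∎

Leave-one-out and interpolation analyses of the lasso appear in Javanmard and Montanari (2018) and Bellec and Zhang (2022). In the next proof, we shift one coefficient and absorb the corresponding column of $Z$ into the noise.

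**Lemma 3.** *Suppose $r\le k\log p$. For each $j$, w.h.p. $|\bar\beta_j-\beta_j|\le C(\delta+\sqrt{\nu_j}\,\eta)$.*

*Proof.* Put $s=C_*(\delta+\sqrt{\nu_j}\,\eta)$, where $C_*\ge2$ is chosen below. If $s\ge\eta$, the claim follows from (S6). So assume $s<\eta$, which implies $\nu_j\le1/4$. The constants $C$ below do not depend on $C_*$.

Let $T=T_j$. By (S2) and (S3), $b_j=B_T^\top\gamma+u$ for deterministic $\gamma$ and $u$ with $\|\gamma\|^2+\|u\|^2\le2\nu_j$. Hence
$$X_j=Z_j+X_T\gamma+a,\qquad a=Fu-Z_T\gamma,$$
and w.h.p. $\|a\|\le2\sqrt{n\nu_j}\le\sqrt n$. With $g=\varepsilon+sZ_j$, and with $\gamma$ extended by zeros,
$$y-(\beta_j-s)X_j=X_{-j}(\beta_{-j}+s\gamma)+g+sa.$$
Let $\hat e$ be the residual of the lasso (4) for this response and the design $X_{-j}$. It is unique, and it is a function of $(g,Z_{-j},F)$. Lemma 1 with $a_0=sa$ gives, w.h.p.,
$$\|\hat e-g\|\le C\eta\sqrt n.$$
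Since $\eta$ is small, w.h.p. we also have $g^\top\hat e\ge n_1/2$ and $\|\hat e\|\le C\sqrt n$.

Write $Z_j=sg/(1+s^2)+z_0$. The vector $z_0\sim N(0,I/(1+s^2))$ is independent of $(g,Z_{-j},F)$. Then
$$X_j^\top\hat e=\frac{s}{1+s^2}\,g^\top\hat e+z_0^\top\hat e+\gamma^\top X_T^\top\hat e+a^\top\hat e.$$
W.h.p. the four terms satisfy the following bounds.

- The first is at least $sn_1/4$.
- By independence, $|z_0^\top\hat e|\le Cn\delta$.
- By the lasso optimality conditions, $|\gamma^\top X_T^\top\hat e|\le\|\gamma\|_1n_1A_1\delta\le Cn\sqrt{\nu_j}\,\eta$.
- Since $a$ and $g$ are independent, $|a^\top\hat e|\le C\|a\|\sqrt{\log p}+\|a\|\,\|\hat e-g\|\le Cn\sqrt{\nu_j}\,\eta$.

For $C_*$ large enough, it follows that $X_j^\top\hat e/n_1>A_1\delta$.

Let $b^0\in\mathbb R^p$ have $j$th entry $\beta_j-s$, with its other entries given by this lasso fit. Let $\mathcal L$ be the objective in (4). By convexity and the optimality conditions for the other entries, any $b$ with $b_j<b_j^0$ satisfies
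$$\mathcal L(b)-\mathcal L(b^0)\ge(b_j^0-b_j)\big(X_j^\top\hat e/n_1-A_1\delta\big)>0.$$
Thus $\bar\beta_j\ge\beta_j-s$. Applying this to $(-y,-\beta)$ gives $\bar\beta_j\le\beta_j+s$. ∎

### S.3 | The anchors

The largest sparse spike that remains after conditioning on $x_K$ is
$$\kappa(K)=\max_{v\in V_K}v^\top BM_K^{-1}B^\top v.$$
Put $\varrho=\sqrt r\,\eta$, so that $\eta\le\varrho\le\sqrt{c_0}$. For small $c_0$, the definition of $N$ gives
$$N\ge rk/\varrho\ge2rk,\qquad N\log p/n\le2\varrho,\qquad N+2k\le n/4.\tag{S7}$$

**Lemma 4.** *There is a set $K^*$ of size $N$ with $\kappa(K^*)\le4\varrho$.*

*Proof.* We use the classical maximal-volume argument (see Goreinov & Tyrtyshnikov, 2001). Let $K^*$ maximize $\det M_K$ over $|K|=N$. Fix $l\notin K^*$, and put $J=K^*\cup\{l\}$ and $\ell_i=b_i^\top M_J^{-1}b_i$ for $i\in J$.

Since $\det M_{J\setminus\{i\}}=(1-\ell_i)\det M_J$, maximality gives $\ell_l=\min_{i\in J}\ell_i$. Also $\sum_{i\in J}\ell_i=\operatorname{tr}(I_r-M_J^{-1})\le r$. Hence $\ell_l\le r/N\le1/2$, and
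$$b_l^\top M_{K^*}^{-1}b_l=\ell_l/(1-\ell_l)\le2r/N.$$
Bounding the largest eigenvalue of a principal submatrix by its trace gives $\kappa(K^*)\le4rk/N\le4\varrho$. ∎

The uniform deviation over all anchor sets is of order $\sqrt\varrho$. The next lemma shows that only its square affects the selected set.

**Lemma 5.** *W.h.p., $\kappa(\hat K)\le C\varrho$.*

*Proof.* Apply the first bound in (S4) with $l=2k$, and the second with $l=N+2k$. Let $\xi$ be the right-hand side of the second bound. By (S7), $\xi^2\le C\varrho$ and $\xi\le1/4$.

For $|K|=N$, $v\in V_K$ and $\gamma\in\mathbb R^N$,
$$Xv-X_K\gamma=Zv+G_Ku,\qquad u=\begin{pmatrix}-\gamma\\ B^\top v-B_K^\top\gamma\end{pmatrix}.$$
The support of $v$ is disjoint from $K$, so (S4) gives
$$\Big|\frac{\|Zv+G_Ku\|^2}{n_1}-1-\|u\|^2\Big|\le C\eta+2\xi\|u\|+\xi\|u\|^2\le C\varrho+\frac{\|u\|^2}{2}.$$
The last step uses $2\xi\|u\|\le4\xi^2+\|u\|^2/4$.

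By (S3), $\min_\gamma\|u\|^2=v^\top BM_K^{-1}B^\top v$. Minimize over $\gamma$ and then maximize over $v$. Simultaneously for all $K$ of size $N$,
$$\tfrac12\kappa(K)-C\varrho\le\max_{v\in V_K}\frac{\|Q_KXv\|^2}{n_1}-1\le\tfrac32\kappa(K)+C\varrho.$$
By (5), $\kappa(\hat K)\le3\kappa(K^*)+C\varrho$. Lemma 4 completes the proof. ∎

**Lemma 6.** *For every $K$ of size $N$ and every $j$, $b_j^\top M_K^{-1}b_j\le\{1+\kappa(K)\}\nu_j$.*

*Proof.* Let $J=T_j\cup\{j\}$ and $U=J\setminus K$. Since $|U|\le k+1\le2k$,
$$\|M_K^{-1/2}B_U^\top B_UM_K^{-1/2}\|=\|B_UM_K^{-1}B_U^\top\|\le\kappa(K).$$
Therefore $M_J\preceq M_K+B_U^\top B_U\preceq\{1+\kappa(K)\}M_K$. Invert this inequality and apply (S2). ∎

**Lemma 7.** *Suppose $r\le k\log p$. For each $j$, w.h.p.*
$$|\tilde\beta_j+\hat h_j-\beta_j|\le C\big(\delta+r^{1/4}\sqrt{\nu_j}\,\eta^{3/2}\big).$$

*Proof.* Condition on a first half for which (S6) and Lemma 5 hold. Then $K=\hat K$ and $h$ are fixed, with $\|h\|\le C\eta$ and $\kappa(K)\le C\varrho\le C$. Put $J=K\cup\{j\}$ and $U=\operatorname{supp}(h)\setminus J$.

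The response in Step 4 is $X'h+\varepsilon'$. By (S1), its regression on $X_J'$ is a Gaussian linear model. The coefficient of predictor $j$ in this model is
$$h_j+b_j^\top M_J^{-1}B_U^\top h_U.$$
Since $M_J\succeq M_K$, the error variance satisfies
$$\tau_j^2=1+\|h_U\|^2+h_U^\top B_UM_J^{-1}B_U^\top h_U\le1+\{1+\kappa(K)\}\|h\|^2\le C.$$
By the Cauchy–Schwarz inequality and Lemma 6,
$$|b_j^\top M_J^{-1}B_U^\top h_U|\le(b_j^\top M_K^{-1}b_j)^{1/2}\kappa(K)^{1/2}\|h\|\le C\sqrt{\nu_j\varrho}\;\eta=Cr^{1/4}\sqrt{\nu_j}\,\eta^{3/2}.$$

Given $X'_J$, the least squares coefficient $\hat h_j$ is normal around its population value, with variance $\tau_j^2/W_j$. Here $W_j$ is the residual sum of squares of $X_j'$ on $X'_{J\setminus\{j\}}$, so
$$W_j\sim\operatorname{var}(x_j\mid x_{J\setminus\{j\}})\,\chi^2_{n_2-|J|+1}.$$
The conditional variance is at least $1$, and there are at least $n/4$ degrees of freedom. Hence w.h.p. $\hat h_j$ is within $C\delta$ of its population value. Since $\tilde\beta_j+h_j=\beta_j$, the lemma follows. ∎

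### S.4 | Proof of Theorem 1

Work on the event of Lemma 2. Projection onto $\mathcal I_j$ cannot increase the distance to $\beta_j$, and it leaves an error of at most $2A_3(\delta+\eta^2)$.

If $r\le k\log p$, combine these two facts with Lemmas 3 and 7. A union bound over $j$ gives (6) and (7) with probability at least $1-C/p$.

If $r>k\log p$, then $\eta^4\le rk\log p/n^2\le c_0/n\le\delta^2$. Both errors are then at most $4A_3\delta$, which again gives (6) and (7). ∎

### S.5 | Proofs of Theorems 2 and 3

From here on, $(X,y)$ is the whole sample. As in Cai and Guo (2017), we hide one coefficient by cancelling its marginal covariance with the response. Here the cancellation must come from a positive spike, whose detectability gives an extra constraint. The overlap calculation follows the pattern used for sparse principal components (Berthet & Rigollet, 2013; Ding et al., 2024).

**Construction.** Assume $k\ge2$ and $\nu\ge1/k$. Put $k_1=k-1$ and $c_1=\epsilon_0/24$. For an integer $1\le D\le k$, define
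$$\vartheta=\min\{1,\eta\sqrt{k/D}\},\qquad \theta=c_1\vartheta,\qquad \tau=c_1\eta,\qquad \alpha^2=\min\{\nu,\eta^2/\vartheta\},$$
$$\phi=\frac{\alpha\sqrt\theta\,\tau}{1+\alpha^2}\ \ge\ \tfrac12c_1^{3/2}\,\eta\min\{\eta,\sqrt{\nu\vartheta}\}.\tag{S8}$$
For $S\subset\{2,\dots,p\}$ with $|S|=k_1$, let $u_S=\mathbf 1_S/\sqrt{k_1}$. Let $P_S$ be the law of the data in the one-factor model with loading vector and coefficients
$$b=\alpha e_1+\sqrt\theta\,u_S,\qquad \beta=\phi e_1-\tau u_S.$$
Taking $T=\emptyset$ in (3) gives $\nu_j\le b_j^2\le\max\{\alpha^2,2c_1/k\}\le\nu$. So this model belongs to $\Theta(k,r,\nu)$. Let $P_+$ be the uniform mixture of the laws $P_S$.

We have $b^\top\beta=-\sqrt\theta\,\tau/(1+\alpha^2)$. With $\tau'=\tau\{1+\theta/(1+\alpha^2)\}\le2\tau$, it follows that
$$\Sigma\beta=-\tau'u_S,\qquad \operatorname{var}(y_i)=1+\tau\tau'.$$
In particular, $x_1$ is uncorrelated with the response.

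Let $P_0$ make all entries of $(X,y)$ independent centred normal variables. Their variances are $1+\alpha^2$ in column 1, $1+\tau\tau'$ in $y$, and $1$ elsewhere. Divide each variable by its standard deviation under $P_0$. Under $P_S$, one observation then has covariance matrix $I+A_S$, where
$$A_S=\theta u_Su_S^\top+u_Sw^\top+wu_S^\top.$$
The vector $w\in\mathbb R^{p+1}$ does not depend on $S$. It has entry $\alpha\sqrt\theta/\sqrt{1+\alpha^2}$ at $x_1$, entry $-\tau'/\sqrt{1+\tau\tau'}$ at the response, and zeros elsewhere. Thus
$$\omega:=\|w\|^2\le\alpha^2\theta+4\tau^2\le5c_1\eta^2,\qquad \|A_S\|\le\theta+\sqrt\omega<1/2.$$

**Lemma 8.** *Let $L=dP_+/dP_0$, and let $L^{\le2D}$ be its projection in $L^2(P_0)$ onto polynomials of degree at most $2D$. Then*
$$E_0(L^{\le2D})^2\le\exp(6p^{-\epsilon_0}).$$
*If $D=k$, the same bound holds for $E_0L^2$.*

*Proof.* Let $L_A$ be the likelihood ratio of $n$ observations from $N(0,I+A)$ against $N(0,I)$. For $0\le t\le1$, Gaussian integration gives
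$$E_0[L_{tA_S}L_{A_{S'}}]=\det(I-tA_SA_{S'})^{-n/2}=:\sum_{i\ge0}a_it^i.$$
For $\xi\sim N(0,I+A)$, the Hermite generating function satisfies
$$E\exp(v^\top\xi-\|v\|^2/2)=\exp(v^\top Av/2).$$
So the Hermite components of $L_A$ of odd degree vanish, and the component of degree $2i$ is homogeneous of degree $i$ in $A$. Hence $a_i$ is the inner product of the degree-$2i$ components of $L_{A_S}$ and $L_{A_{S'}}$. For independent uniform $S$ and $S'$,
$$E_0(L^{\le2D})^2=E\sum_{i\le D}a_i,\qquad E_0L^2=E\sum_{i\ge0}a_i.$$

Let $J=|S\cap S'|$ and $\rho=J/k_1$. We have
$$A_S=[u_S,w]\begin{pmatrix}\theta&1\\1&0\end{pmatrix}[u_S,w]^\top,\qquad [u_S,w]^\top[u_{S'},w]=\begin{pmatrix}\rho&0\\0&\omega\end{pmatrix}.$$
Apart from zeros, the eigenvalues of $A_SA_{S'}$ are therefore the squares of the eigenvalues $\lambda_\pm$ of
$$\begin{pmatrix}\theta\rho&\omega\\ \rho&0\end{pmatrix}.$$
These are real, and
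$$\psi:=\lambda_+^2+\lambda_-^2=\theta^2\rho^2+2\omega\rho\le1/2.$$
The series equals $\prod_\pm(1-t\lambda_\pm^2)^{-n/2}$. Thus every $a_i$ is nonnegative, and
$$\sum_ia_it^i\le(1-t\psi)^{-n/2}\le e^{nt\psi}.$$

Choose $t=1$ if $J\le D$, and $t=D/J$ otherwise. Then $tJ\le D$ and $t^{-D}\le e^J$. Using $\theta^2D\le c_1^2k\eta^2$, $k\le2k_1$ and $n\eta^2=k\log p$, we obtain
$$nt\psi\le nJ\Big(\frac{\theta^2D}{k_1^2}+\frac{2\omega}{k_1}\Big)\le(4c_1^2+20c_1)J\log p\le\epsilon_0J\log p.$$
Consequently,
$$\sum_{i\le D}a_i\le t^{-D}\sum_ia_it^i\le(ep^{\epsilon_0})^J.$$
If $D=k$, then $t=1$ always, and this bounds the full series.

Finally, $E\binom Ji\le\binom{k_1}{i}\{k_1/(p-1)\}^i$ for every $i$. For $z=ep^{\epsilon_0}$, the binomial theorem and Condition 3 give
$$Ez^J\le\Big\{1+\frac{(z-1)k_1}{p-1}\Big\}^{k_1}\le\exp\Big(\frac{zk^2}{p-1}\Big)\le\exp(6p^{-\epsilon_0}).\qquad∎$$

**Proof of Theorem 2.** It suffices to prove the bound for each of the two terms separately.

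For the first term, take $B=0$ and $\beta=\delta e_j/2$ for $j=1,\dots,p$. These vectors are $\delta/2$ apart in the uniform norm, and their pairwise Kullback–Leibler divergences equal $(\log p)/4$. By Fano's inequality, any estimator has error at least $\delta/4$ with probability at least $3/4-\log2/\log p$ under one of them.

If $k=1$ or $\nu<1/k$, the second term is at most $\delta$, and we are done. Otherwise use the construction with $D=k$, so that $\vartheta=\eta$. By (S8), $\phi\ge c\min\{\eta^2,\sqrt\nu\,\eta^{3/2}\}$. By Lemma 8, the total variation distance between $P_+$ and $P_0$ tends to zero.

Let $P_-$ be the image of $P_+$ under $y\mapsto-y$. It is a mixture of models in the class with $\beta_1=-\phi$. Since $P_0$ is invariant under this map, the distance between $P_+$ and $P_-$ also tends to zero. Hence any estimator satisfies
$$P_+(\hat\beta_1\le0)+P_-(\hat\beta_1>0)\ge1-o(1).$$
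For some model in the class, its error is therefore at least $\phi$ with probability at least $1/2-o(1)$. ∎

**Proof of Theorem 3.** The assumption $1\le D\le k\eta^2$ implies $k\ge2$, $D\le k$ and $\vartheta=1$. Part (a) is (S8), and part (b) holds by construction. For a polynomial $q$ of degree at most $2D$,
$$|E_+q-E_0q|=\big|E_0[(L^{\le2D}-1)(q-E_0q)]\big|\le\{E_0(L^{\le2D})^2-1\}^{1/2}\sqrt{\operatorname{var}_0(q)}.$$
Lemma 8 now gives part (c). ∎

### S.6 | Proof of Proposition 1

The spikes are $n$ and $24$ copies of $2$. The design and errors are Gaussian, the model size is one, and $\log p\asymp n^{1/2}$. So the four conditions of Zhao et al. (2020) hold.

Write $X=Z+FB^\top$. The singular values of $Z$ are $\sqrt p+O_p(\sqrt n)$, and $\|FB^\top\|=O_p(n)$. Hence $\max_i|\mu_i^2/p-1|=o_p(1)$, and
$$\|p\Pi-(I-u_1u_1^\top)\|=o_p(1).$$

The first $48$ predictors have a covariance matrix of norm $3$. Therefore
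$$\sum_{j\le48}(u_1^\top X_j)^2\le\{3+o_p(1)\}n.$$
With probability tending to one, at most $12$ of the $24$ pairs satisfy $(u_1^\top X_{2i-1})^2+(u_1^\top X_{2i})^2>n/4$. The pairs are exchangeable, and permuting them leaves $XX^\top$ unchanged. So the sum for the first pair is at most $n/4$ with probability at least $1/2-o(1)$.

On that event, $|u_1^\top X_1|\,|u_1^\top X_2|\le n/8$. We also have $u_1^\top\varepsilon=O_p(1)$, $X_2^\top y=n+o_p(n)$, $\|X_2\|^2=2n+o_p(n)$ and $\|y\|^2=O_p(n)$. Thus
$$\hat\beta_2^{\rm PPIS}\ge\frac{7n/8-o_p(n)}{2n+o_p(n)}=\frac7{16}-o_p(1).$$
Since $7/16>0.4$, the proposition follows. ∎
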